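\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,geometry,hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Fixed point learning for semi linear PDEs without a gradient penalty:\\ sharp conditions for convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chan-Wai-Nam, Mikael and Warin train a neural network to be a fixed point of a Feynman--Kac operator whose $n$ Monte Carlo samples are drawn only once. One of their losses penalizes the value alone, the gradient being obtained by automatic differentiation. We study when this loss identifies the solution, for a constant invertible diffusion matrix. With exact expectations and a Lipschitz driver, a vanishing loss forces the convergence of approximations with uniformly bounded values and gradients if and only if the driver is affine in the gradient along the solution. Freezing the samples breaks the affine case too. With exponential times, the driver $b\cdot Du$ and a smooth periodic terminal condition, the zero of the loss converges in probability if and only if the terminal condition is \emph{entire} in the direction $b$. For ridge functions whose Fourier coefficients have an exact exponential decay rate, the error grows exponentially in $n$ with positive limiting probability, and we give the limit law of its growth rate.
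\end{abstract}

\section{Introduction}

We study a machine learning solver for the equation
\begin{align}
-\partial_t u-\tfrac12\mathrm{Tr}(\sigma\sigma^\top D^2u)=f(t,x,u,Du),\qquad u(T,\cdot)=g,\qquad t<T,\ x\in\R^d,
\label{eq:PDE}
\end{align}
where $\sigma$ is a constant invertible matrix. The forward process is $X_t=x_0+\sigma W_t$, with $W$ a Brownian motion. A solver of this kind only observes its loss, so one needs to know whether driving the loss to zero yields $u$. The available answers depend on the loss.
\begin{itemize}
\item For the \emph{Deep BSDE} method \cite{HJE18}, the error is bounded in \cite{HL20} by the loss and the time step, under Lipschitz assumptions.
\item Chan-Wai-Nam, Mikael and Warin \cite{CMW19} minimize the distance between a network and its image by a Feynman--Kac operator. The time integral is randomized as in \cite{War18}, and the samples stay frozen during training. Their Proposition 4.7 shows that a vanishing (localized) loss implies convergence. It concerns the loss on the value alone, with exact expectations and a driver independent of $Du$ having a small Lipschitz constant. For drivers depending on $Du$ they test the same loss with automatic differentiation, under the name \textbf{C bis}. They find it only slightly less accurate than algorithm \textbf{C}, which also penalizes the gradient.
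\item A loss on the value alone is also the basis of \cite{HNS20}, whose Monte Carlo bias is studied in \cite{HL23}. The iterative methods \cite{HHLZ24,JOPZ26} fit derivatives as well as values. Fixed points with frozen samples are known to converge in dynamic programming \cite{Rus97}, where the operator involves no derivative.
\end{itemize}
To our knowledge, it is not known how far the convergence result of \cite{CMW19} extends to algorithm \textbf{C bis}. Our objectives are:
\begin{itemize}
\item to describe, for exact expectations and Lipschitz drivers, all the limits of bounded sequences with vanishing loss. The solution is the only one exactly when the driver is affine in the gradient along it (Proposition \ref{prop:exact});
\item to find, for frozen samples and the driver $b\cdot Du$, the smooth periodic terminal conditions for which the zero of the loss converges. Real analyticity is not enough, however short the maturity (Proposition \ref{prop:entire});
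\item to compute the probability and the size of the failure for a class of analytic ridge functions (Proposition \ref{prop:law}), and to show that the instability starts at frequencies of order $\sqrt n$ (Proposition \ref{prop:freq}).
\end{itemize}

The first result rests on the classical lamination construction of the calculus of variations \cite{Dac08}. The others rest on a difference equation with $n$ random delays. For a fixed equation of this type with rationally independent delays, the growth exponent in large time is known to depend only on the moduli of the coefficients \cite{AH80}. We prove a quantitative statement of this kind on a finite horizon, for a prescribed forcing and with $n\to\infty$ (Lemma \ref{lem:nocancel}). That an unstable scheme may converge for analytic data was already observed by Dahlquist \cite{Dah54}.

\section{The existing fixed point algorithm}

Let $P_s\phi(x)=\E[\phi(x+\sigma W_s)]$. Errors and losses are measured, as in \cite{CMW19} but without localization, by
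\[
\|v\|^2=\frac1T\int_0^T\E\big[|v(t,X_t)|^2\big]\,dt .
\]
A \emph{trial function} is a bounded Borel function $v$ on $[0,T]\times\R^d$ which is $C^1$ in $x$ with a bounded gradient. A \emph{network} is a feed forward network in $(t,x)$ with one hidden layer of sigmoids, of any width. We write $f[v](t,x)=f(t,x,v(t,x),Dv(t,x))$ and, for bounded Borel $F$,
\[
\Uc F(t,\cdot)=P_{T-t}g+\int_t^TP_{s-t}F(s,\cdot)\,ds .
\]
The Feynman--Kac operator and the loss with exact expectations are
\[
\Tc v=\Uc f[v],\qquad \ell(v)=\|v-\Tc v\|^2 .
\]

In practice one draws independent variables $\tau_1,\dots,\tau_n$ and $G_1,\dots,G_n$. The $G_j$ are standard Gaussian vectors. The $\tau_j$ are exponential with parameter $\lambda$, as in all the experiments of \cite{CMW19}. Following \cite{War18}, the $j$-th Brownian increment over a duration $h$ is taken to be $\sqrt h\,G_j$. With $s=T-t$, the antithetic operator of \cite[Section 4.2]{CMW19} is
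\begin{align}
\Tc_nv(t,x)=\frac1{2n}\sum_{j=1}^n\sum_{\pm}\Big[\1_{\tau_j\ge s}\,e^{\lambda s}g(x\pm\sqrt s\,\sigma G_j)
+\1_{\tau_j<s}\,\frac{e^{\lambda\tau_j}}{\lambda}f[v](t+\tau_j,x\pm\sqrt{\tau_j}\,\sigma G_j)\Big].
\label{eq:Tn}
\end{align}
Algorithm \textbf{C bis} minimizes
\[
\ell_n(v)=\|v-\Tc_nv\|^2 .
\]
The trained function $v$ is then post-processed with a much larger sample. We represent the result of this step by $\Tc v$.

\section{Convergence consideration with exact expectations}

\begin{assumption}
\label{ass:lip}
The function $g$ is $C^1$, and $g$, $Dg$ are bounded. The driver $f$ is continuous and $K$-Lipschitz in $(y,z)$, and $f(\cdot,\cdot,0,0)$ is bounded.
\end{assumption}

Under this assumption $\Uc F$ and $D\Uc F$ are bounded and continuous. Since $\|DP_s\phi\|_\infty\le Cs^{-1/2}\|\phi\|_\infty$, the operator $\Tc$ is a contraction for the norm $\sup_te^{\gamma t}(\|v(t,\cdot)\|_\infty+\|Dv(t,\cdot)\|_\infty)$ when $\gamma$ is large. Its fixed point is the solution $u$ of \eqref{eq:PDE}.

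A sequence of trial functions is \emph{bounded} if $\sup_k(\|v_k\|_\infty+\|Dv_k\|_\infty)<\infty$. We call $w$ a \emph{zero-loss limit} if $\ell(v_k)\to0$ and $\|v_k-w\|\to0$ for some bounded sequence. Set
\[
\mathcal C_R(t,x,y)=\mathrm{conv}\{(z,f(t,x,y,z)):|z|\le R\}\subset\R^{d+1}.
\]
The next proposition is demonstrated in Section \ref{sec:demoexact} of the Appendix.

\begin{proposition}
\label{prop:exact}
Let Assumption \ref{ass:lip} hold.
\begin{enumerate}
\item Up to null sets, the zero-loss limits are exactly the functions $w=\Uc F$, with $F$ bounded, such that for some $R$
\begin{align}
(Dw(t,x),F(t,x))\in\mathcal C_R(t,x,w(t,x))\quad\text{a.e.}
\label{eq:incl}
\end{align}
For each of them there are also networks $v_k$ with $\ell(v_k)\to0$, $\|v_k-w\|\to0$ and $\Tc v_k(0,x_0)\to w(0,x_0)$.
\item If $z\mapsto f(t,x,u(t,x),z)$ is affine for every $(t,x)$, then $\|v_k-u\|\to0$ for every bounded sequence with $\ell(v_k)\to0$.
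\item Otherwise there is a zero-loss limit $w=\Uc F$ with $w(0,x_0)\ne u(0,x_0)$.
\end{enumerate}
\end{proposition}

The driver is assumed bounded in \cite{CMW19}, and a bounded affine function is constant. Their hypothesis that $f$ does not depend on $Du$ is therefore necessary, at least along the solution.

\begin{remark}
The mechanism is explicit for the quadratic driver $f=-|z|^2/2$, provided $u$ and $Du$ are bounded. Take $v_k=u-c^2(T-t)+2ck^{-1}\sin(kx_1)$. Then $f[v_k]$ tends weakly to $f[u]-c^2$, so $\ell(v_k)\to0$, while $\Tc v_k(0,x_0)\to u(0,x_0)-c^2T$.
\end{remark}

\section{Convergence consideration with frozen samples}

Only affine drivers pass the test of Proposition \ref{prop:exact}. We take the simplest one that involves the gradient.

\begin{assumption}
\label{ass:lin}
The driver is $f(t,x,y,z)=b\cdot z$ with $b\ne0$. The function $g$ is $C^\infty$ and $2\pi$-periodic in each coordinate, with Fourier coefficients $\hat g(\xi)$, $\xi\in\Z^d$.
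\end{assumption}

\begin{lemma}
\label{lem:zero}
Under Assumption \ref{ass:lin}, for each sample, $\Tc_n$ has a unique fixed point $u_n$. There are networks $v_k$ with $\ell_n(v_k)\to0$ and $\|v_k-u_n\|\to0$. Any sequence of trial functions with $\ell_n(v_k)\to0$ that converges for $\|\cdot\|$ has the limit $u_n$.
\end{lemma}

So $u_n$ is the only zero of the loss, up to null sets. In the rest of the paper $U_n$ denotes either $u_n$ or its post-processed version $\Tc u_n$. All statements hold for both choices.

\subsection{Influence of the terminal condition}

Define
\begin{align}
r=\liminf_{|b\cdot\xi|\to\infty}\frac{-\log|\hat g(\xi)|}{|b\cdot\xi|}\in[0,\infty].
\label{eq:r}
\end{align}
This is the half-width of the largest strip around the real axis to which the functions $\zeta\mapsto g(x+\zeta b)$ extend holomorphically, with local bounds uniform in $x$. We say that $g$ is \emph{entire in the direction $b$} if $r=\infty$. For $d=1$ this just means that $g$ is entire.

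\begin{proposition}
\label{prop:entire}
Let Assumption \ref{ass:lin} hold, with any $T>0$ and $\lambda>0$.
\begin{enumerate}
\item If $r=\infty$, then $\sqrt n\,\|U_n-u\|_\infty$ is bounded in probability.
\item If $r<\infty$, there is $p>0$ such that, for infinitely many $n$,
\[
\P\big(\|U_n-u\|\ge e^{\lambda n}\big)\ge p\qquad\text{and}\qquad
\P\Big(\sup_x|U_n(0,x)-u(0,x)|\ge e^{\lambda n}\Big)\ge p .
\]
\end{enumerate}
In particular $\|U_n-u\|\to0$ in probability if and only if $g$ is entire in the direction $b$.
\end{proposition}

\subsection{Influence of the maturity}

When the Fourier coefficients decay regularly, the failure has a limit law along the whole sequence. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a Poisson process of intensity one on $(0,\infty)$, and set
\[
S(\zeta)=\sum_{j\ge1}e^{-\zeta\Gamma_j},\qquad
\Theta=\sup_{\zeta>0}\zeta S(\zeta),\qquad
\Xi(T,r)=\sup_{\zeta>0}\Big(T\zeta-\frac r{S(\zeta)}\Big).
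\]

\begin{proposition}
\label{prop:law}
Let Assumption \ref{ass:lin} hold with $g(x)=g_0(\omega\cdot x)$, where $\omega\in\Z^d$, $\beta:=|b\cdot\omega|>0$ and $g_0$ is $2\pi$-periodic. Suppose that $|\hat g_0(k)|^{1/k}\to e^{-r\beta}$ as $k\to\infty$, with $0<r<\infty$. Then
\[
\frac1{\lambda n}\log\big(1+\|U_n-u\|\big)\longrightarrow\Xi(T,r)\quad\text{in law}.
\]
Moreover, for every $\eps>0$,
\[
\P(\|U_n-u\|>\eps)\longrightarrow\P(\Xi(T,r)>0)=\P(\Theta>r/T).
\]
This limit equals $1$ if $T\ge r$. It lies between $1-e^{-T/(er)}$ and $T/r$ if $T<r$.
\end{proposition}

The limiting probability depends on neither $\sigma$ nor $\lambda$, so more diffusion does not help. As an example, take $b=(1,\dots,1)$ and $g(x)=1/(2-\cos\sum_ix_i)$. Then $r=\log(2+\sqrt3)/d$. For $T=1$ and $d\ge2$, the limiting growth rate is almost surely positive.

\subsection{Influence of the number of samples}

The previous failures come from frequencies of order $n$. The instability starts much earlier.

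\begin{proposition}
\label{prop:freq}
Let $f=b\cdot z$ and $g(x)=\cos(k\,\omega\cdot x)$, where $\omega\in\Z^d$ is fixed, $\beta=|b\cdot\omega|>0$, and the integer $k=k_n$ tends to infinity.
\begin{enumerate}
\item If $k/\sqrt n\to0$, then $\|U_n-u\|\to0$ in probability.
\item If $k/\sqrt n\to\infty$ and $k/n\to0$, then
\[
\frac{\log\|U_n-u\|}{\beta k}\longrightarrow\frac{2T}{\pi}\quad\text{in probability}.
\]
\end{enumerate}
\end{proposition}

\section{Discussion}

\paragraph{The gradient penalty.} With exact expectations, algorithm \textbf{C} adds $\|Dv-D\Tc v\|^2$ to $\ell(v)$, and the usual contraction argument then applies. Let $e(t)$ and $\rho(t)$ be the $L^2$ norms of $(v-u,Dv-Du)$ and $(v-\Tc v,Dv-D\Tc v)$ at $(t,X_t)$. Under Assumption \ref{ass:lip}, the bound $|DP_s\phi|^2\le Cs^{-1}P_s\phi^2$ gives
\[
e(t)\le\rho(t)+C\int_t^T(s-t)^{-1/2}e(s)\,ds,
\]
and hence $\int_0^Te^2\le C\int_0^T\rho^2$. The penalty thus removes all the wrong limits of Proposition \ref{prop:exact}. This supports the choice of \textbf{C} made in \cite{CMW19} on empirical grounds.

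\paragraph{Relation with the experiments.} Our results are about the loss, not about gradient descent. They are compatible with the good behavior of \textbf{C bis} reported for small networks. They show that the loss alone cannot explain it: some restriction on the oscillations of the network is needed.

\paragraph{Cases not covered.} For frozen samples we only treat a linear driver, periodic data and exponential times. In that setting our lower bounds concern the integrated error and the uniform error at date $0$, not the error at one prescribed point.

\appendix
\section{Supplementary materials}

The constants $c,C>0$ may depend on the fixed data and change between lines. They never depend on $n$ or on the frequency $\xi$.

\subsection{Demonstration of Proposition \ref{prop:exact}}
\label{sec:demoexact}

\paragraph{Limits satisfy \eqref{eq:incl}.} Let $(v_k)$ be bounded, with $|Dv_k|\le R$ and $\ell(v_k)\to0$. Along a subsequence, $(Dv_k,f[v_k])$ converges weakly-$*$ in $L^\infty$ to some $(Z,F)$. The heat kernel is integrable, so $\Tc v_k\to w:=\Uc F$ pointwise and boundedly. Hence $\|v_k-w\|\to0$ and $Z=Dw$. As $f$ is Lipschitz in $y$, the pairs $(Dv_k,f(\cdot,\cdot,w,Dv_k))$ also tend weakly to $(Dw,F)$. They take their values in $\mathcal C_R(t,x,w(t,x))$. This constraint is convex and closed for $\|\cdot\|$, so it is weakly closed, and \eqref{eq:incl} follows.

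\paragraph{Solutions of \eqref{eq:incl} are limits.} We recall the lamination construction. Let $Q$ be an open cube and $\nu$ a finitely supported law on $\{|z|\le R\}$ with mean $\bar z$. There is $\phi\in C_c^\infty(Q)$, uniformly as small as desired, such that $|\bar z+D\phi|\le R+1$ and the law of $\bar z+D\phi$ on $Q$ is as close to $\nu$ as desired in total variation. For two atoms $z_1,z_2$ with weights $\theta,1-\theta$, take
\[
\phi(x)=N^{-1}\chi(x)\,\psi\big(N(z_1-z_2)\cdot x\big)
\]
with $N$ large. Here $\chi$ is a cutoff equal to $1$ on most of $Q$. The function $\psi$ is smooth and periodic, with $-\theta\le\psi'\le1-\theta$, and $\psi'$ equals $1-\theta$ and $-\theta$ on intervals of relative lengths close to $\theta$ and $1-\theta$. For more atoms, first separate $z_1$ from the mean of the others. Then repeat the construction in small cubes that nearly fill the region where the gradient equals that mean.

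Now let $w=\Uc F$ satisfy \eqref{eq:incl}. Cut $[0,T]\times[-k,k]^d$ into boxes $I\times Q$ of diameter at most $1/k$. Take them so small that $Dw$ and all the functions $f(t,x,w(t,x),z)$, $|z|\le R+2$, oscillate by at most $1/k$ on each. Let $f_0(z)$ be the value of the latter at the center of a box. By convexity, the mean of $(Dw,F)$ on the box has the form
\[
\Big(\int z\,d\nu,\ \int f_0\,d\nu+O(1/k)\Big)
\]
for a law $\nu$ as above. Set $v_k=w+\phi$ on the box, and $v_k=w$ outside the boxes. For a suitable $\phi$ we have $|v_k-w|\le1/k$, and the means of $f[v_k]$ and $F$ on the box differ by at most $C/k$. The sequence $(v_k)$ is bounded, so $f[v_k]\to F$ weakly-$*$. Therefore $\Tc v_k\to w$ pointwise and boundedly, and $\ell(v_k)\to0$.

\paragraph{Networks.} By \cite[Theorem 4]{Hor91}, a $C^1$ function with bounded values and derivatives can be approximated by networks, together with its first derivatives, in $L^2$ of any finite measure. By mollification, the same holds for a trial function and its gradient in $x$ when the measure is absolutely continuous. Jensen's inequality bounds both $\|\Tc v-\Tc v'\|$ and $|\Tc v(0,x_0)-\Tc v'(0,x_0)|$ by $KT(\|v-v'\|+\|Dv-Dv'\|)$. So each $v_k$ can be replaced by a network, which completes the first point.

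\paragraph{The affine case.} Let $w=\Uc F$ satisfy \eqref{eq:incl}. At almost every point, $F=\int f(t,x,w,z)\,\nu(dz)$ for a law $\nu$ with mean $Dw$. If $f(t,x,u,\cdot)$ is affine, this gives $|F-f(t,x,u,Dw)|\le K|w-u|$. Hence $|F-f[u]|\le K(|w-u|+|Dw-Du|)$, and the contraction estimate gives $w=u$. By the first paragraph, every subsequence of $(v_k)$ then has a further subsequence tending to $u$.

\paragraph{The non affine case.} Suppose that $h=f(t_1,x_1,u(t_1,x_1),\cdot)$ is not affine, and let $z_1=Du(t_1,x_1)$. Some finitely supported law $\nu'$ with mean $z$ satisfies $\int h\,d\nu'\ne h(z)$. The laws $\frac12(\nu'+\delta_{2z_1-z})$ and $\frac12(\delta_z+\delta_{2z_1-z})$ both have mean $z_1$ and give different integrals to $h$. So there is a centered finitely supported law $\nu$ such that
\[
f^\nu(t,x,y,z)=\int f(t,x,y,z+z')\,\nu(dz')
\]
satisfies $f^\nu[u]\neq f[u]$ at $(t_1,x_1)$. Take $\tilde f=\max(f,f^\nu)$ if $f^\nu[u]$ is the larger there, and $\tilde f=\min(f,f^\nu)$ otherwise. This driver satisfies Assumption \ref{ass:lip}, and its solution $w=\Uc\tilde f[w]$ satisfies \eqref{eq:incl}. The continuous function $\tilde f[u]-f[u]$ has a constant sign and is not identically zero. By the strict comparison theorem for Lipschitz BSDEs \cite[Theorem 2.2]{EPQ97}, equal initial values would force it to vanish at $(t,X_t)$ almost everywhere. Hence $w(0,x_0)\ne u(0,x_0)$.

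\subsection{Demonstration of Lemma \ref{lem:zero}}

The function $\Tc_nv(t,\cdot)$ only involves $v$ at dates at least $t+\min_j\tau_j$. Backward induction over finitely many intervals thus defines a unique fixed point, and all its derivatives in $x$ are bounded. The same induction gives uniqueness among locally integrable functions on $(0,T]\times\R^d$, with $Dv$ understood in the sense of distributions. Since \eqref{eq:Tn} is affine in $v$, this proves the last assertion. For the networks, apply the approximation result above to the sum of the measure defining $\|\cdot\|$ and of its translates that appear in \eqref{eq:Tn}.

\subsection{Some lemmas on the frozen operator}

\paragraph{A coupling.} Our statements concern the law of $u_n$ for each $n$, and $u_n$ is a symmetric function of the pairs $(\tau_j,G_j)$. We may therefore order the times and use R\'enyi's representation \cite{Ren53}. Let $E_i$ be independent standard exponential variables, independent of the $G_j$, and set $\Gamma_j=E_1+\dots+E_j$ and
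\begin{align}
\lambda n\tau_j=\sum_{i\le j}\frac n{n-i+1}E_i\ \ge\ \Gamma_j,\qquad j\le n .
\label{eq:renyi}
\end{align}
Then $\lambda n\tau_1=\Gamma_1$, and $\lambda n\tau_j=\Gamma_j+O(1/n)$ almost surely for fixed $j$. Moments of symmetric sums are still computed with the unordered independent sample.

\begin{lemma}
\label{lem:poisson}
Let $\Theta^*=\sup_jj/\Gamma_j$. Almost surely $\Theta>1$ and $1/(e\Gamma_1)\le\Theta\le\Theta^*$. The law of $\Theta$ has no atom, and $\P(\Theta^*>x)\le1/x$.
\end{lemma}

\noindent\emph{Proof.} Let $N$ be the counting function of the $\Gamma_j$. Then $\Theta^*=\sup_tN(t)/t$, and $N(t)/t$ is a reversed martingale of mean one. Doob's inequality gives the tail bound. The identity $\zeta S(\zeta)=\zeta^2\int_0^\infty N(t)e^{-\zeta t}dt$ gives $\Theta\le\Theta^*$. It also shows that $\zeta S(\zeta)$ tends to $1$ at $0$ and to $0$ at infinity. Keeping only the first term of $S$ gives $\Theta\ge1/(e\Gamma_1)$.

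The variable $k^{-1/2}(S(1/k)-k)$ is centered, with cumulants $k^{1-p/2}/p$ for $p\ge2$. It thus tends in law to a Gaussian variable of variance $1/2$, and its upper limit is positive with positive probability. This event does not depend on the points in any bounded interval, so it has probability one by Kolmogorov's zero-one law. Hence $\Theta>1$.

When $\Theta>1$ the supremum is attained, so decreasing $E_1$ increases $\Theta$ strictly. Given $E_2,E_3,\dots$ and $x>1$, at most one value of $E_1$ therefore gives $\Theta=x$. \hfill$\square$

\paragraph{Fourier modes.} For $\xi\in\Z^d$ set
\[
B=|b\cdot\xi|,\qquad\kappa=\lambda+\tfrac12|\sigma^\top\xi|^2,\qquad Y_j=\xi\cdot\sigma G_j,\qquad
c_j=\frac{i\,b\cdot\xi}{\lambda n}\cos(\sqrt{\tau_j}\,Y_j).
\]
At date $T-s$, the $\xi$-th Fourier coefficients of $u_n$, $\Tc u_n$ and $u$ are $\hat g(\xi)e^{\lambda s}$ times $A(s)$, $\bar A(s)$ and $A^*(s)=e^{(ib\cdot\xi-\kappa)s}$ respectively. By \eqref{eq:Tn},
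\begin{align}
A(s)&=H(s)+\sum_{\tau_j<s}c_jA(s-\tau_j),\qquad H(s)=\frac1n\sum_j\1_{\tau_j\ge s}\cos(\sqrt s\,Y_j),
\label{eq:delay}\\
\bar A(s)&=e^{-\kappa s}+i\,b\cdot\xi\int_0^se^{-\kappa(s-t)}A(t)\,dt .
\label{eq:post}
\end{align}
The function $A^*$ is left unchanged by \eqref{eq:post}, and $B/\kappa\le C$. Hence
\begin{align}
\|\bar A-A^*\|_{L^q(0,T)}\le C\|A-A^*\|_{L^q(0,T)},\qquad q=2,\infty .
\label{eq:postbound}
\end{align}

For a multi-index $m\in\mathbb N^n$ let $R_m=|m|!\prod_jc_j^{m_j}/m_j!$. Then $R_0=1$ and, for $m\neq0$,
\begin{align}
R_m=\sum_{j:\,m_j\ge1}c_jR_{m-e_j},
\label{eq:rec}
\end{align}
where $(e_j)$ is the canonical basis. The same recursion holds for the moduli. Iterating \eqref{eq:delay} gives, for $0<s\le T$,
\begin{align}
A(s)=\sum_{m\cdot\tau<s}R_m\,H(s-m\cdot\tau),\qquad
|A(s)|\le Z_\xi(s):=\sum_{m\cdot\tau<s}|R_m| .
\label{eq:series}
\end{align}
By \eqref{eq:renyi} we also have, for $z>0$,
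\begin{align}
\sum_j|c_j|e^{-z\tau_j}\le\frac B{\lambda n}S\Big(\frac z{\lambda n}\Big)\le\frac{B\Theta}z .
\label{eq:laplace}
\end{align}

\begin{lemma}
\label{lem:growth}
Let $z\ge0$ and $0<s\le T$.
\begin{enumerate}
\item If $\sum_j|c_j|e^{-z\tau_j}\le q<1$, then $Z_\xi(s)\le e^{zs}/(1-q)$.
\item If $\sum_{\tau_j\le h}|c_j|e^{-z\tau_j}\ge1$, then $Z_\xi(s)\ge e^{z(s-h)}$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} For the first point, the multinomial formula gives $e^{-zs}Z_\xi(s)\le\sum_m|R_m|e^{-zm\cdot\tau}\le\sum_{p\geq 0}q^p$. The second point is clear for $s\le h$. For larger $s$ it follows from $Z_\xi(s)=1+\sum_{\tau_j<s}|c_j|Z_\xi(s-\tau_j)$, by induction over intervals of length $\tau_1$. \hfill$\square$

\medskip
The next lemma is the main step. Up to a power of $|\xi|$, it shows that cancellations in \eqref{eq:series} gain at most a factor $e^{O(\sqrt n)}$. The reason is that all the orderings of a given collection of delays contribute with the same phase, and there are only $e^{O(\sqrt n)}$ collections.

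\begin{lemma}
\label{lem:nocancel}
Fix $0<s_1<T$. There are random variables $L_n\geq0$, not depending on $g$ or $\xi$, such that $L_n/\sqrt n$ is bounded in probability and, for all $\xi$ with $B\ge1$,
\[
\|U_n\|\ge e^{-L_n}\,|\xi|^{-3}\,|\hat g(\xi)|\,Z_\xi(s_1).
\]
\end{lemma}

\noindent\emph{Proof. Separation.} Let $\eta$ be the minimum of $1$, of $(T-s_1)/2$ and of all the numbers $|(m-m')\cdot\tau|$ with $m\ne m'$ and $m\cdot\tau,\,m'\cdot\tau\le T$. On $\{\Theta^*\le x\}$, the condition $m\cdot\tau\le T$ implies $\sum_jjm_j\le N:=\lambda nTx$. This defines a deterministic set of multi-indices. With $a=N^{-1/2}$, its cardinality is at most
\[
e^{aN}\prod_{j\ge1}(1-e^{-aj})^{-1}\le e^{aN+\pi^2/(6a)}\le e^{3\sqrt N}.
\]
For $m\ne m'$, formula \eqref{eq:renyi} writes $\lambda n(m-m')\cdot\tau$ as a linear combination of the $E_i$ with at least one coefficient of modulus at least $1$. Its density is therefore at most $1$. For large $n$, a union bound gives
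\[
\P\big(\eta\le e^{-7\sqrt N}\big)\le1/x+2\lambda n\,e^{-\sqrt N}.
\]
So $\eta>0$ almost surely and $n^{-1/2}\log(1/\eta)$ is bounded in probability. The sum $Z_\xi(s_1)$ has at most $M=1+T/\eta$ terms. We fix $m$ with $m\cdot\tau<s_1$ and $|R_m|\ge Z_\xi(s_1)/M$.

\emph{A large jump.} Extend $H$ and $A$ by $0$ for $s<0$. The function $H$ jumps by $1$ at $0$, and by
\[
-\frac1n\cos(\sqrt{\tau_j}\,Y_j)=\frac{i\lambda}{b\cdot\xi}\,c_j
\]
at $\tau_j$. Elsewhere $|H'|\le V|\xi|^2$, where $V=1+\frac1n\sum_j|\sigma G_j|^2$. By \eqref{eq:series}, $A$ only jumps at points $m'\cdot\tau$. By \eqref{eq:rec}, its jump at $m\cdot\tau$ is $1$ if $m=0$, and $R_m(1+i\lambda/(b\cdot\xi))$ otherwise. In both cases its modulus is at least $|R_m|$. So one of the one-sided limits $\alpha$ of $A$ at $m\cdot\tau$ satisfies $|\alpha|\ge Z_\xi(s_1)/(2M)$.

Let $I$ be the open interval of length $\delta=\eta/(4MV|\xi|^2)$ adjacent to $m\cdot\tau$ on that side. It lies in $(0,(T+s_1)/2)$ and contains no point $m'\cdot\tau$. Only multi-indices with $m'\cdot\tau\le m\cdot\tau$ contribute to $A$ on $I$. Hence on $I$
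\[
|A-\alpha|\le\delta V|\xi|^2Z_\xi(s_1)\le|\alpha|/2,
\]
and so $\|A\|_{L^2(I)}\ge\sqrt\delta\,|\alpha|/2$.

Let $\psi$ be the tent function of height $1$ on $I$. We test the equation $\bar A'+\kappa\bar A=i(b\cdot\xi)A$ against $\psi$ and get
\[
B|\alpha|\delta/4\le(\kappa+2/\delta)\sqrt\delta\,\|\bar A\|_{L^2(I)} .
\]
Since $\kappa\le C/\delta$, the norms of $A$ and $\bar A$ in $L^2(I)$ are both at least $c\,\delta^{3/2}Z_\xi(s_1)/M$.

\emph{Conclusion.} For $(T-s_1)/2\le t\le T$, the density of $X_t$ modulo $2\pi$ is bounded below. By Parseval's identity, $\|U_n\|\ge c\,|\hat g(\xi)|\,\delta^{3/2}Z_\xi(s_1)/M$. This is the claim, because $V$ is bounded in probability. \hfill$\square$

\subsection{Demonstration of Proposition \ref{prop:entire}}

\paragraph{Convergence.} We prove that, for any value of $r$ and any $\theta>0$ with $\theta T<r$,
\begin{align}
\E\big[\1_{\Theta\le\theta}\,\|U_n-u\|_\infty\big]\le C_\theta/\sqrt n .
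\label{eq:conv}
\end{align}
As $\Theta$ is finite, this gives the first point.

Let $\Psi_j(s)=\cos(\sqrt s\,Y_j)$ for $s\le\tau_j$, and $\Psi_j(s)=nc_jA^*(s-\tau_j)$ for $s>\tau_j$. In the unordered sample these processes are independent, with mean $A^*$. The difference $A-A^*$ solves \eqref{eq:delay} with $H$ replaced by $\Delta=\frac1n\sum_j\Psi_j-A^*$. Thus
\[
\|A-A^*\|_\infty\le Z_\xi(T)\|\Delta\|_\infty .
\]
We have $\Psi_j(s)=1+J_j\1_{\tau_j<s}+\int_0^s\Psi_j'$, with $|J_j|\le1+B/\lambda$ and $|\Psi_j'|\le Y_j^2+C(1+|\xi|)^3$. By symmetrization and Doob's inequality, the centered jump terms contribute at most $4(1+B/\lambda)/\sqrt n$ to $\E\|\Delta\|_\infty$. The centered integral terms are bounded by integrating their standard deviation in time. Hence $\E\|\Delta\|_\infty\le C(1+|\xi|)^3/\sqrt n$.

Choose $\theta<\theta'<r/T$. On $\{\Theta\le\theta\}$, inequality \eqref{eq:laplace} and Lemma \ref{lem:growth} with $z=\theta'B$ give $Z_\xi(T)\le C_\theta e^{\theta'TB}$. This also holds if $B=0$, since then $Z_\xi=1$. Using \eqref{eq:postbound}, the left side of \eqref{eq:conv} is at most
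\[
\frac{C_\theta}{\sqrt n}\sum_\xi|\hat g(\xi)|(1+|\xi|)^3e^{\theta'T|b\cdot\xi|}.
\]
By \eqref{eq:r}, $|\hat g(\xi)|^{1-a}e^{\theta'T|b\cdot\xi|}$ is bounded for small $a>0$. The remaining factor $|\hat g(\xi)|^a$ decays faster than any power. So the sum is finite.

\paragraph{Divergence of the integrated error.} Let $r<\infty$. Take a sequence of frequencies with $B\to\infty$ and $|\hat g(\xi)|\ge e^{-(r+1)B}$. Since $g$ is smooth, $\log|\xi|=o(B)$. Set
\[
n=\lfloor B/(12\lambda)\rfloor,\qquad D=\lceil T/\tau_1\rceil-1,\qquad s_0=T-D\tau_1\in(0,\tau_1],
\]
and consider the event
\[
\mathcal E=\Big\{\Gamma_1\le\frac T{24(r+2)},\quad\tau_n\ge T,\quad s_0\ge n^{-3/2}\Big\}.
\]
The ratio $s_0/\tau_1$ is almost surely the fractional part of $\lambda nT/\Gamma_1$, which is asymptotically uniform. So the last two conditions hold with probability tending to one, and $\liminf\P(\mathcal E)>0$. From now on we condition on times in $\mathcal E$. Then
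\begin{align}
T/\tau_1\ge2(r+2)B-C .
\label{eq:depth}
\end{align}
Since $|\xi|\ge cn$, the Gaussian variables $\sqrt{\tau_1}Y_1$ and $\sqrt{s_0}Y_n$ have variance at least $c\sqrt n$. Modulo $2\pi$, their laws tend to the uniform law in total variation, uniformly on $\mathcal E$.

Let $\chi=\cos(\sqrt{\tau_1}Y_1)$. With probability tending to $2/3$ we have $|\chi|\ge1/2$, and so $|c_1|\ge e$. Lemma \ref{lem:growth} with $z=1/\tau_1$ and $h=\tau_1$ then gives $Z_\xi(T/2)\ge ce^{(r+2)B}$. By Lemma \ref{lem:nocancel}, $\|U_n\|\ge e^{B-o(B)-L_n}$ on this event. Since $B\ge12\lambda n$ and $L_n/n\to0$ in probability, the first inequality follows.

\paragraph{Divergence at date $0$.} Replace $G_n$ by an independent copy, and mark the resulting quantities with a tilde. On $\mathcal E$, the $n$-th sample only enters \eqref{eq:delay} through $H$. With $\varphi(s)=\cos(\sqrt s\,Y_n)-\cos(\sqrt s\,\tilde Y_n)$, we thus have
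\begin{align}
A(T)-\tilde A(T)=\frac1n\sum_{m\cdot\tau<T}R_m\,\varphi(T-m\cdot\tau).
\label{eq:diff}
\end{align}
This is a polynomial in $\chi$ whose coefficients do not involve $G_1$. As $\tau_1$ is the smallest delay, the only multi-index with $m_1\ge D$ in the sum is $De_1$. The leading coefficient therefore has modulus $n^{-1}(B/\lambda n)^D|\varphi(s_0)|$. Moreover $|\varphi(s_0)|\ge1/2$ with probability at least $1/6-o(1)$.

P\'olya's theorem (see \cite{AZ18}) states that, for a monic complex polynomial $Q$ of degree $D\geq 1$, the set $\{x\in\R:|Q(x)|\le a^D\}$ has length at most $4a$. We take $a=1/4$. The limit law of $\chi$ has density at least $1/\pi$ on $[-1,1]$. Given all the other variables, the modulus of \eqref{eq:diff} is thus at least $n^{-1}3^D|\varphi(s_0)|$ with probability at least $1/\pi-o(1)$. Since $A(T)$ and $\tilde A(T)$ have the same law, \eqref{eq:depth} shows that $|A(T)|\ge e^{(r+2)B}$ with probability bounded below.

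The same argument applies to $\bar A(T)$, with $\varphi$ replaced by
\[
\bar\varphi(s)=i\,b\cdot\xi\int_0^se^{-\kappa(s-t)}\varphi(t)\,dt .
\]
Indeed $\kappa s_0\to\infty$, and on $[s_0/2,s_0]$ we have $|\varphi'|\le n^{3/4}(|Y_n|+|\tilde Y_n|)$, which is $o(\kappa)$ in probability. So $\kappa\bar\varphi(s_0)/(i\,b\cdot\xi)-\varphi(s_0)\to0$ in probability, and the extra factor $B/\kappa$ is $e^{-o(B)}$.

Finally $\sup_x|U_n(0,x)|$ dominates each Fourier coefficient of $U_n(0,\cdot)$. It is thus at least $e^B$ with probability bounded below, which gives the second inequality.

\subsection{Demonstration of Proposition \ref{prop:law}}

The only frequencies are $\xi=k\omega$, with $B=\beta|k|$, and $r$ agrees with \eqref{eq:r}. Letting $\zeta\to0$ shows that $\Xi\ge0$. The bound $S(\zeta)\le S(1)e^{-(\zeta-1)\Gamma_1}$ for $\zeta\ge1$ shows that $\Xi$ is finite. It is convex in $(T,r)\in(0,\infty)^2$, hence continuous. We prove convergence in probability under the coupling \eqref{eq:renyi}.

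\paragraph{Upper bound.} Let $0<a<r/2$ and $r'=(r-2a)/(1+a)$. For $k\ne0$, define $\zeta$ by $S(\zeta)=\lambda n/((1+a)B)$. By \eqref{eq:laplace} and Lemma \ref{lem:growth}, $Z_\xi(T)\le C_ae^{\lambda nT\zeta}$. Also
\[
|\hat g(\xi)|\le C_ae^{-(r-a)B}=C_ae^{-aB}e^{-\lambda nr'/S(\zeta)} .
\]
Hence $|\hat g(\xi)|Z_\xi(T)\le C_ae^{-aB}e^{\lambda n\Xi(T,r')}$. We sum over $k$, using $|A-A^*|\le2Z_\xi(T)$ and \eqref{eq:postbound}. This gives $\|U_n-u\|_\infty\le C_ae^{\lambda n\Xi(T,r')}$, and $r'\to r$ as $a\to0$.

\paragraph{Lower bound.} Fix $s_1<T$, a realization of all the variables, $\zeta>0$ and $y>1/S(\zeta)$. Choose $j_0$ and $a>0$ such that
\[
(1-2a)\,y\sum_{j\le j_0}e^{-\zeta\Gamma_j}>1 .
\]
Let $\phi_j=\sqrt{\Gamma_j/\lambda}\;\omega\cdot\sigma G_j$. By almost periodicity, there is a length $l$ such that every interval of length $l$ contains a point $q$ with $\cos(q\phi_j)\ge1-a$ for all $j\le j_0$. Take such a point $q_n$ in $[\lambda y\sqrt n/\beta,\ \lambda y\sqrt n/\beta+l]$, and let $k=\lceil q_n\sqrt n\rceil$. For $\xi=k\omega$ we have $B/(\lambda n)\to y$ and
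\[
\sqrt{\tau_j}\,Y_j=q_n\phi_j+O(n^{-1/2}),\qquad j\le j_0 .
\]
So $\sum_{j\le j_0}|c_j|e^{-\lambda n\zeta\tau_j}\ge1$ for large $n$. Lemma \ref{lem:growth} gives $\log Z_\xi(s_1)\ge\lambda n\zeta(s_1-\tau_{j_0})$. Lemma \ref{lem:nocancel} holds for all frequencies at once, so it applies to this random one:
\[
\liminf_n\frac{\log\|U_n\|+L_n}{\lambda n}\ge s_1\zeta-ry .
\]
Optimizing over $y$ and $\zeta$, the left side is almost surely at least $\Xi(s_1,r)$. Since $L_n/n\to0$ in probability and $s_1$ is arbitrary, the limit law follows.

\paragraph{Probability of failure.} By definition, $\Xi(T,r)>0$ if and only if $T\Theta>r$. On this event the error tends to infinity in probability. On $\{T\Theta<r\}$ it tends to zero in probability, by \eqref{eq:conv}. Lemma \ref{lem:poisson} shows that $\{T\Theta=r\}$ is negligible, and gives the stated bounds on $\P(\Theta>r/T)$.

\subsection{Demonstration of Proposition \ref{prop:freq}}

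Here $\xi=k\omega$ and $B=\beta k$. By \eqref{eq:postbound}, $\|U_n-u\|\le C\|A-A^*\|_{L^2(0,T)}$.

\paragraph{The stable range.} As $\|A^*\|_{L^2(0,T)}\to0$, it suffices to prove the same for $A$. Extend $H$ by $0$ outside $(0,T)$ and let $\mu=\sum_jc_j\delta_{\tau_j}$. Then $A=\sum_{p\ge0}\mu^{*p}*H$ on $(0,T)$. Let $\Phi$ and $\widehat H$ be the Laplace transforms of $\mu$ and $H$. With $z=p/T+iq$, Plancherel's identity gives
\begin{align}
\|\mu^{*p}*H\|_{L^2(0,T)}^2\le\frac{e^{2p}}{2\pi}\int_\R|\Phi(z)|^{2p}\,|\widehat H(z)|^2\,dq .
\label{eq:planch}
\end{align}
For $p>\sqrt n$, inequality \eqref{eq:laplace} gives $|\Phi(z)|\le TB\Theta/\sqrt n\to0$. Since $|H|\le1$, the sum of these terms tends to zero almost surely.

For $1\le p\le\sqrt n$, the variable $\Phi(z)$ has mean $i\,b\cdot\xi/(z+\kappa)$. It is a sum of independent terms bounded by $B/(\lambda n)$, with total variance at most $B^2T/(2\lambda np)$. Bernstein's inequality \cite{BLM13} bounds the $L^m$ norm of a centered sum by $C(\sqrt{mv}+ma)$, when $v$ is its variance and $a$ bounds its terms. Therefore
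\[
\|\Phi(z)\|_{L^{4p}(\P)}\le B/\kappa+CB/\sqrt n=:\eps_n\longrightarrow0 .
\]

Next, $\E H(s)=e^{-\kappa s}$ on $(0,T)$, so $\int|\E\widehat H(z)|^2dq\le\pi/\kappa$. The variable $\widehat H(z)$ is the average of $n$ independent terms. Integrating by parts, the $j$-th is bounded by $\min(T,(2+\sqrt T|Y_j|)/|q|)$. Hence
\[
\|\widehat H(z)-\E\widehat H(z)\|_{L^4(\P)}\le Cn^{-1/2}\min(1,k/|q|),
\qquad
\int_\R\|\widehat H(z)\|_{L^4(\P)}^2\,dq\le C\Big(\frac1\kappa+\frac kn\Big).
\]
By the Cauchy--Schwarz inequality, the expectation of \eqref{eq:planch} is at most $C(e\eps_n)^{2p}(1/\kappa+k/n)$. This also holds for $p=0$. Summing the square roots over $p\le\sqrt n$ proves the first point.

\paragraph{The unstable range.} Fix $a>0$ and let $\Sigma=\sum_j|c_j|e^{-aB\tau_j}$. The variance of $Y_1/\sqrt B$ tends to infinity, so
\[
\E\Sigma=\int_0^\infty e^{-(a+\lambda/B)t}\,\E\big|\cos(\sqrt{t/B}\,Y_1)\big|\,dt\longrightarrow\frac2{\pi a},
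\qquad\mathrm{Var}\,\Sigma\le\frac B{2a\lambda n}\longrightarrow0 .
\]
The terms with $\tau_j>B^{-1/2}$ contribute at most $Be^{-a\sqrt B}/\lambda$, which tends to zero. Fix $s_1<T$. By Lemma \ref{lem:growth}, with probability tending to one,
\[
Z_\xi(T)\le C_ae^{aBT}\quad\text{if }a>2/\pi,\qquad
Z_\xi(s_1)\ge e^{aB(s_1-B^{-1/2})}\quad\text{if }a<2/\pi .
\]
The first inequality and \eqref{eq:series} give the upper bound. The second and Lemma \ref{lem:nocancel} give the lower bound, because $L_n/B\to0$ in probability. Letting $a\to2/\pi$ and $s_1\to T$ ends the proof.

\end{document}
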